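# Adaptive Set-Point Control: The Mean Tracking Error and How to Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear loop with integral action has zero mean tracking error under every bounded disturbance. We ask whether this property survives adaptation, for a recent pole-placement set-point controller designed for a convex and compact set of discrete-time plants. It fails whenever the designed integral gain varies over the set, in particular whenever the set has an interior point. Let $\mu$ be the constant in the estimator's denominator. For disturbances of root-mean-square size $\varepsilon\le\sqrt\mu$, the worst mean error then has exact order $\varepsilon^2/\sqrt\mu$. For disturbances of amplitude $\varepsilon\le\sqrt\mu$, its exact order is $\varepsilon^3/\mu$ if every frozen controller stabilizes the plant, and $\varepsilon^2/\sqrt\mu$ in a first-order example where this condition fails. We also prove that moving the integrator ahead of the adaptive gains removes the mean error while preserving the linear-like bound and asymptotic tracking.

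## I. Introduction

Integral action is the usual means of holding a plant at a set-point [3], [4]. In a stable linear time-invariant (LTI) loop it does two jobs. It removes the error caused by a constant disturbance. It also keeps the running sum of the error bounded under *every* bounded disturbance, so that the output is correct on average. The second property matters whenever the quantity of interest is a total, such as the amount of product delivered.

When the plant parameters are unknown, the controller may be tuned on line. The early adaptive designs treated noise-free plants, e.g. [5], and small disturbances were then found to cause parameter drift and bursting [2], [15]. Projecting the estimates onto a convex set yields boundedness, along with bounds on the average size of the error, e.g. [10], [16], [17].

More recently, Miller and Shahab obtained exponential stability and convolution bounds using the ideal projection algorithm [9], and extended them to tracking [12], [13]. The classical estimator, which has a constant $\mu>0$ in its denominator, is treated in [14] for model reference control. The work closest to ours is Shahab's [11], which combines that estimator with pole placement and integral action. It proves a linear-like bound with a bias proportional to $\sqrt\mu$ and the set-point, as well as asymptotic tracking under constant disturbances. This settles the first job of the integrator. To our knowledge the second has not been examined for these controllers, and bounds on the size of the error do not tell us whether it averages out.

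In this paper we study the mean error under the assumptions of [11]. Provided that the designed integral gain is not constant over the uncertainty set, we prove the following for $\varepsilon\le\sqrt\mu$ and every initial condition.

- Over disturbances of root-mean-square size $\varepsilon$, the worst mean error has exact order $\varepsilon^2/\sqrt\mu$, for every admissible plant.
- Over disturbances of amplitude $\varepsilon$, its order lies between $\varepsilon^3/\mu$ and $\varepsilon^2/\sqrt\mu$. The first is attained whenever all frozen loops are stable, and the second is attained in an example.

We then show that the same estimator and gains, with the integrator moved, retain both conclusions of [11] and keep the sum of the errors bounded. Integrating the error directly is a textbook device, and the importance of the realization is well known in gain scheduling [6], [7]. The difficulty here is that the estimator sees only differenced signals, while its updates now multiply undifferenced ones.

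**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbf e_j$ for the $j$th unit vector, and $\mathrm{Proj}_\Omega$ for Euclidean projection onto $\Omega$. For a signal starting at time $t_0$,
$$\|f\|_\infty:=\sup_{t\ge t_0}\|f(t)\|,\qquad \|f\|_{\rm rms}^2:=\limsup_{T\to\infty}\frac1T\sum_{t=t_0}^{t_0+T-1}\|f(t)\|^2 .$$
The bounded sequences form the space $\ell_\infty$.

## II. The Setup

The plant is
$$y(t+1)=\sum_{j=1}^n a_jy(t-j+1)+\sum_{j=1}^n b_ju(t-j+1)+w(t),\tag{1}$$
with output $y$, input $u$ and disturbance $w$. The unknown vector $\theta=[a_1\cdots a_n\;b_1\cdots b_n]^\top$ lies in a known set $\mathcal S\subset\mathbb R^{2n}$. Put $\mathbf A_\theta=1-\sum_ja_jz^{-j}$ and $\mathbf B_\theta=\sum_jb_jz^{-j}$. The two assumptions of [11] are in force throughout.

**Assumption 1.** The set $\mathcal S$ is compact and convex, and $z^n\mathbf A_\theta$ and $z^n\mathbf B_\theta$ have no common root for any $\theta\in\mathcal S$.

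**Assumption 2.** $\mathbf B_\theta(1)\ne0$ on $\mathcal S$.

Given a set-point $r$, let $\bar y(t):=y(t)-r$, $\bar u(t):=u(t)-u(t-1)$ and $\bar w(t):=w(t)-w(t-1)$. Differencing (1) gives the auxiliary plant
$$\bar y(t+1)=\psi(t)^\top\theta^*+\bar w(t),\tag{2}$$
where
$$\psi(t):=[\bar y(t)\cdots\bar y(t-n)\;\;\bar u(t)\cdots\bar u(t-n+1)]^\top .$$
Here $\theta^*=[\bar a_1\cdots\bar a_{n+1}\;b_1\cdots b_n]^\top$ is defined by $(1-z^{-1})\mathbf A_\theta=1-\sum_j\bar a_jz^{-j}$.

Let $\overline{\mathcal S}$ be the exact image of $\mathcal S$ under the affine map $\theta\mapsto\theta^*$. Each $\vartheta\in\overline{\mathcal S}$ defines polynomials $\overline{\mathbf A}_\vartheta$ and $\mathbf B_\vartheta$, with $\overline{\mathbf A}_\vartheta(1)=0$.

The plant state is $\phi(t):=[y(t)\cdots y(t-n)\;\;u(t)\cdots u(t-n)]^\top$. The initial condition $\phi_0:=\phi(t_0)$ determines $w(t_0-1)$ through (1). We call
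$$t_0\in\mathbb Z,\quad\theta\in\mathcal S,\quad\phi_0\in\mathbb R^{2(n+1)},\quad\theta_0\in\overline{\mathcal S},\quad\mu>0,\quad r\in\mathbb R$$
the *data*, where $\theta_0$ is the initial estimate. For fixed data, define the **mean error**
$$\mathfrak m(w):=\limsup_{T\to\infty}\Bigl|\frac1T\sum_{t=t_0}^{t_0+T-1}\bar y(t)\Bigr|\tag{3}$$
and its worst-case values
$$M_\infty(\varepsilon):=\sup_{\|w\|_\infty\le\varepsilon}\mathfrak m(w),\qquad M_2(\varepsilon):=\sup_{w\in\ell_\infty,\ \|w\|_{\rm rms}\le\varepsilon}\mathfrak m(w).\tag{4}$$
Both vanish for a stabilizing LTI controller with integral action.

## III. The Adaptive Controller

### A. Parameter estimation

With $\hat\theta(t_0)=\theta_0$, prediction error $e(t+1):=\bar y(t+1)-\psi(t)^\top\hat\theta(t)$ and $D(t):=\mu+\|\psi(t)\|^2$, the estimator is
$$\hat\theta(t+1)=\mathrm{Proj}_{\overline{\mathcal S}}\Bigl\{\hat\theta(t)+\frac{\psi(t)e(t+1)}{D(t)}\Bigr\}.\tag{5}$$
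Write
$$V(t):=\|\hat\theta(t)-\theta^*\|^2,\qquad\Delta(t):=\|\hat\theta(t+1)-\hat\theta(t)\|,\qquad\eta(t):=\frac{|e(t+1)|}{\sqrt{D(t)}}.$$

**Proposition 1** ([14]; [11, Proposition 1]). *For any control input and all $t\ge t_0$,*
$$V(t+1)\le V(t)-\tfrac12\eta(t)^2+2\bar w(t)^2/D(t).\tag{6}$$

Since projection is nonexpansive, we also have
$$\Delta(t)\le\|\psi(t)\|\,|e(t+1)|/D(t)\le\eta(t).\tag{7}$$

### B. Control law

Fix $\mathbf A^*=1+\sum_{j=1}^{2n+1}a_j^*z^{-j}$ such that the largest modulus $\underline\lambda$ of the roots of $z^{2n+1}\mathbf A^*$ is less than one. For $\vartheta\in\overline{\mathcal S}$, coprimeness gives unique polynomials $\mathbf L_\vartheta=1+\sum_{j=1}^nl_jz^{-j}$ and $\mathbf P_\vartheta=\sum_{j=1}^{n+1}p_jz^{-j}$ with
$$\overline{\mathbf A}_\vartheta\mathbf L_\vartheta+\mathbf B_\vartheta\mathbf P_\vartheta=\mathbf A^*.\tag{8}$$
The gain $K_\vartheta:=-[p_1\cdots p_{n+1}\;l_1\cdots l_n]$ is rational in $\vartheta$ and has no poles on $\overline{\mathcal S}$, so it is Lipschitz there. The control law of [11] is the **velocity form**
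$$u(t+1)=u(t)+K_{\hat\theta(t)}\psi(t).\tag{9}$$

To define the alternative, let $q(t)=q(t-1)+\bar y(t)$ with $q(t_0-1)=0$, and obtain earlier values by running this recursion backwards. The **position form** is
$$u(t+1)=K_{\hat\theta(t)}\chi(t),\qquad\chi(t):=[q(t)\cdots q(t-n)\;\;u(t)\cdots u(t-n+1)]^\top.\tag{10}$$
When the estimate is frozen, (9) and (10) have the same transfer function.

By (8), $\mathbf B_\vartheta(1)\mathbf P_\vartheta(1)=\mathbf A^*(1)\neq0$. We may therefore define the reciprocal of the integral gain,
$$\kappa(\vartheta):=\frac{\mathbf L_\vartheta(1)}{\mathbf P_\vartheta(1)}=\frac{\mathbf L_\vartheta(1)\mathbf B_\vartheta(1)}{\mathbf A^*(1)}.\tag{11}$$

**Remark 1.** If $\mathcal S$ has an interior point, then $\kappa$ is not constant on $\overline{\mathcal S}$. Otherwise it would be constant as a rational function of $\theta\in\mathbb R^{2n}$. But for $\mathbf A_\theta=1-a_nz^{-n}$ and $\mathbf B_\theta=z^{-n}$, equation (8) shows that $\mathbf L(1)$ is the coefficient of $z^{-n}$ in $\mathbf A^*/[(1-z^{-1})^2\mathbf A_\theta]$. This equals $a_n$ plus a constant.

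## IV. Preliminary Analysis

Let $\mathcal A_\vartheta$ be the square matrix of size $2n+1$ whose first row is $\vartheta^\top$, whose $(n+2)$th row is $K_\vartheta$, and whose $j$th row is $\mathbf e_{j-1}^\top$ otherwise. Put $F_\vartheta:=\mathcal A_\vartheta+\mathbf e_1(\theta^*-\vartheta)^\top$. Under (9),
$$\psi(t+1)=\mathcal A_{\hat\theta(t)}\psi(t)+\mathbf e_1e(t+1)=F_{\hat\theta(t)}\psi(t)+\mathbf e_1\bar w(t).\tag{12}$$
The characteristic polynomials of $\mathcal A_\vartheta$ and $F_\vartheta$ are $z^{2n+1}\mathbf A^*$ and $z^{2n+1}(\overline{\mathbf A}_{\theta^*}\mathbf L_\vartheta+\mathbf B_\theta\mathbf P_\vartheta)$, respectively. We say that *all frozen loops are stable* for the plant $\theta$ if $F_\vartheta$ has spectral radius less than one for every $\vartheta\in\overline{\mathcal S}$.

Subtracting $r$ from $y$ and $\mathbf A_\theta(1)r/\mathbf B_\theta(1)$ from $u$ preserves (1) and (9), and leaves $\psi$, $\hat\theta$ and $w$ unchanged. **When analyzing the velocity form, we therefore take $r=0$.**

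The next result identifies the part of the summed error which the integrator fails to cancel.

**Proposition 2.** *There is a Lipschitz map $h:\overline{\mathcal S}\to\mathbb R^{2n+1}$ with the following property. Under (5) and (9), put $\kappa_t:=\kappa(\hat\theta(t))$, $h_t:=h(\hat\theta(t))$ and $G(t):=h_t^\top\psi(t)-\kappa_tu(t)$. Then for $T\ge\tau\ge t_0$,*
$$\sum_{t=\tau}^{T-1}\bar y(t)=G(T)-G(\tau)+J(\tau,T),\tag{13}$$
*where*
$$J(\tau,T):=\sum_{t=\tau}^{T-1}\Bigl[(\kappa_{t+1}-\kappa_t)u(t+1)-(h_{t+1}-h_t)^\top\psi(t+1)\Bigr].\tag{14}$$
*In addition, there is a vector $f_\theta$, bounded over $\mathcal S$, such that*
$$\mathbf B_\theta(1)u(t+1)+w(t)=f_\theta^\top\psi(t+1),\qquad t\ge t_0-1.\tag{15}$$

We also need a mean-square estimate of a familiar kind, cf. [10], [14], [17].

**Proposition 3.** *There is a constant $C$, depending only on $\mathcal S$ and $\mathbf A^*$, such that under (5) and (9), for all data and all $T\ge\tau\ge t_0$,*
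$$\sum_{t=\tau}^{T}\|\psi(t)\|^2\le C\Bigl(\mu+\|\psi(\tau)\|^2+\sum_{t=\tau}^{T-1}\bar w(t)^2\Bigr).\tag{16}$$

Both propositions are proven in the Appendix.

## V. The Main Results

We begin with upper bounds for the controller of [11].

**Theorem 1.** *Let the plant (1) be controlled by (5) and (9).*

*i) There is a $\gamma>0$, depending only on $\mathcal S$ and $\mathbf A^*$, such that for all data and all $\varepsilon>0$,*
$$M_\infty(\varepsilon)\le M_2(\varepsilon)\le\gamma\,\frac{\varepsilon^2}{\sqrt\mu+\varepsilon}.$$

*ii) If all frozen loops are stable for the plant $\theta$, then there is a $\gamma_\theta>0$, independent of the remaining data, such that for all $\varepsilon>0$,*
$$M_\infty(\varepsilon)\le\gamma_\theta\,\frac{\varepsilon^3}{\mu+\varepsilon^2}.$$

*Proof.* The argument, given in the Appendix, estimates the terms of (14). ∎

For the lower bounds, put $\Lambda(\varepsilon):=1$ in the deadbeat case $\mathbf A^*=1$, and $\Lambda(\varepsilon):=\ln(3+\varepsilon^2/\mu)$ otherwise.

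**Theorem 2.** *Let the plant (1) be controlled by (5) and (9), and assume that $\kappa$ is not constant on $\overline{\mathcal S}$. There is a $c>0$, depending only on $\mathcal S$ and $\mathbf A^*$, such that for all data:*

*i) for every $\varepsilon>0$,*
$$M_\infty(\varepsilon)\ge\frac{c}{\Lambda(\varepsilon)}\,\frac{\varepsilon^3}{\mu+\varepsilon^2};$$

*ii) for every $\varepsilon\in(0,\sqrt\mu\,]$,*
$$M_2(\varepsilon)\ge c\,\frac{\varepsilon^2}{\sqrt\mu}.$$

*Proof.* The Appendix constructs a disturbance which holds $u$ high while it leads the estimator to raise $\kappa$, and holds $u$ low while it leads the estimator to lower $\kappa$. By (14), every such cycle adds error of the same sign. ∎

**Remark 2.** For $\varepsilon\le\sqrt\mu$, Theorem 2 matches the bound on $M_2$ in Theorem 1(i) and the bound in Theorem 1(ii). In the deadbeat case they match for all $\varepsilon$. The lower bounds hold even if the loop starts at rest with $\theta_0=\theta^*$.

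**Remark 3.** The bias in the bound of [11] favors a small $\mu$, whereas the mean error favors a large one. For a deadbeat design with nonconstant $\kappa$ and $\mu\le\varepsilon^2$, the worst mean error is of order $\varepsilon$, as in a stable linear loop with no integrator.

We now show that the position form has no such defect.

**Theorem 3.** *Let the plant (1) be controlled by (5) and (10), and let $\lambda\in(\underline\lambda,1)$. There is a $\gamma>0$, depending only on $\mathcal S$, $\mathbf A^*$ and $\lambda$, such that for all data and all $w\in\ell_\infty$:*

*i) for $t\ge t_0$,*
$$\|\phi(t)\|+\Bigl|\sum_{j=t_0}^t\bar y(j)\Bigr|\le\gamma\lambda^{t-t_0}\|\phi_0\|+\gamma(|r|+\sqrt\mu)+\gamma\sum_{j=t_0}^{t-1}\lambda^{t-1-j}|w(j)|,\tag{17}$$
*and in particular $\mathfrak m(w)=0$;*

*ii) $y(t)\to r$ whenever $w$ is constant.*

*Proof.* The details are in the Appendix. No frozen loop, stable or not, has a pole at $z=1$, and this allows $\chi$ to be bounded in terms of $\psi$ and the exogenous signals. ∎

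**Remark 4.** The position form gives up one feature of (9): at a steady state, a change of estimate may move $u$. There is a structural reason for this. Suppose that $\kappa$ does not vanish, and realize the frozen controllers as
$$x(t+1)=\Phi_\vartheta x(t)+\Gamma_\vartheta\bar y(t),\qquad u(t)=H_\vartheta x(t),$$
with $1$ a simple eigenvalue of $\Phi_\vartheta$. A steady state shared by all $\vartheta$, as in (9), is a vector $x_1$ with $\Phi_\vartheta x_1=x_1$ and $H_\vartheta x_1=1$. An error accumulator shared by all $\vartheta$, as in (10), is a vector $x_2$ with $x_2^\top\Phi_\vartheta=x_2^\top$ and $x_2^\top\Gamma_\vartheta=1$. If both exist, the residue of the controller at $z=1$ is $1/(x_2^\top x_1)=-1/\kappa(\vartheta)$, so $\kappa$ must be constant.

## VI. An Example

Take $n=1$, $\mathcal S=\{0\}\times[\beta,1]$ with $0<\beta<1$, $\mathbf A^*=1$ and $r=0$. Let the true plant be
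$$y(t+1)=u(t)+w(t).$$
Then $\hat\theta=[1\;\,0\;\,\hat b]^\top$, $\mathbf L=1+z^{-1}$, $\mathbf P=z^{-1}/\hat b$ and $\kappa=2\hat b$. The controller (5), (9) becomes
$$\begin{aligned}\bar u(t+1)&=-\bar u(t)-y(t)/\hat b(t),\\ \hat b(t+1)&=\mathrm{Proj}_{[\beta,1]}\Bigl\{\hat b(t)+\frac{\bar u(t)\,[y(t+1)-y(t)-\hat b(t)\bar u(t)]}{\mu+y(t)^2+y(t-1)^2+\bar u(t)^2}\Bigr\}.\end{aligned}\tag{18}$$

Here a single sinusoid can produce a mean error. Let $\beta\le4/5$, $\alpha>0$ and $\xi:=\alpha^2/(\mu+5\alpha^2)$. The loop has the following solution of period three.

| $t \bmod 3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $w(t)-\xi\alpha/3$ | $\alpha$ | $-\xi\alpha$ | $-\alpha$ |
| $u(t)+\xi\alpha/3$ | $0$ | $\alpha$ | $-\alpha$ |
| $y(t)$ | $-2\alpha$ | $\alpha$ | $(1-\xi)\alpha$ |
| $\hat b(t)$ | $1$ | $1$ | $1-\xi$ |

The plant and control equations follow by substitution. Before projection, the increment of $\hat b$ is positive at $t=0$, equals $-(1+\xi)\alpha^2/(\mu+6\alpha^2)=-\xi$ at $t=1$, and is at least $2\xi$ at $t=2$. This gives the last row.

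The disturbance has period three and zero mean, so it is a sinusoid. The average of $y$ is nevertheless
$$-\frac{\alpha^3}{3(\mu+5\alpha^2)}.$$
The same solution is valid for the ideal estimator, $\mu=0$, where the average is $-\alpha/15$.

The frozen loops have characteristic polynomial $z(z^2-1+1/\hat b)$, so they are all stable exactly when $\beta>1/2$. In that case Theorems 1 and 2 show that $M_\infty(\varepsilon)$ has order $\varepsilon^3/(\mu+\varepsilon^2)$. Enlarging the uncertainty set changes the exponent.

**Proposition 4.** *Let $\beta=1/100$ in this example. There is a $c>0$ such that, for all initial conditions and all $\mu,\varepsilon>0$,*
$$M_\infty(\varepsilon)\ge c\,\frac{\varepsilon^2}{\sqrt\mu+\varepsilon}.$$

*Proof.* In the Appendix we provoke a burst with summed error of order $\sqrt\mu$ once every $O(\mu/\varepsilon^2)$ steps, for small $\varepsilon$. ∎

Thus the bound on $M_\infty$ in Theorem 1(i) cannot be improved in general, and the hypothesis of Theorem 1(ii) cannot be dropped.

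## VII. Summary and Conclusions

When its integral gain is adapted, the set-point controller of [11] turns bounded disturbances into a mean tracking error. For small disturbances the worst error is quadratic in their root-mean-square size. It is cubic in their amplitude if all frozen loops are stable, and it can be quadratic otherwise. Integrating the error before applying the adaptive gains keeps the summed error bounded and preserves linear-like behavior and asymptotic tracking.

We have not determined whether an unstable frozen loop always forces the quadratic law for $M_\infty$. Also open are the case of constant $\kappa$, and whether the factor $\Lambda$ is needed for large disturbances.

## References

[1] S. Akhtar and D. S. Bernstein, "Lyapunov-stable discrete-time model reference adaptive control," in *Proc. Amer. Control Conf.*, 2005, pp. 3174–3179.

[2] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, pp. 247–258, 1985.

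[3] K. J. Åström and T. Hägglund, *PID Controllers: Theory, Design, and Tuning*, 2nd ed. ISA, 1995.

[4] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, pp. 457–465, 1976.

[5] G. C. Goodwin, P. Ramadge, and P. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Autom. Control*, vol. 25, pp. 449–456, 1980.

[6] I. Kaminer, A. M. Pascoal, P. P. Khargonekar, and E. E. Coleman, "A velocity algorithm for the implementation of gain-scheduled controllers," *Automatica*, vol. 31, pp. 1185–1191, 1995.

[7] P. J. W. Koelewijn, R. Tóth, H. Nijmeijer, and S. Weiland, "Nonlinear tracking and rejection using linear parameter-varying control," arXiv:2104.09938, 2021.

[8] I. Mareels and J. W. Polderman, *Adaptive Systems: An Introduction*. Birkhäuser, 1996.

[9] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability," *Math. Control Signals Syst.*, vol. 30, art. 19, 2018.

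[10] S. M. Naik, P. R. Kumar, and B. E. Ydstie, "Robust continuous-time adaptive control by parameter projection," *IEEE Trans. Autom. Control*, vol. 37, pp. 182–197, 1992.

[11] M. T. Shahab, "Adaptive control with set-point tracking and linear-like closed-loop behavior," arXiv:2508.12225, 2025.

[12] M. T. Shahab and D. E. Miller, "Adaptive set-point regulation using multiple estimators," in *Proc. IEEE Conf. Decis. Control*, 2019, pp. 84–89.

[13] M. T. Shahab and D. E. Miller, "Asymptotic tracking and linear-like behavior using multi-model adaptive control," *IEEE Trans. Autom. Control*, vol. 67, pp. 203–219, 2022.

[14] M. T. Shahab and D. E. Miller, "Revisiting model reference adaptive control: Linear-like closed-loop behavior," *IEEE Trans. Autom. Control*, vol. 70, pp. 1483–1498, 2025.

[15] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, pp. 17–40, 1997.

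[16] C. Wen and D. J. Hill, "Global boundedness of discrete-time adaptive control just using estimator projection," *Automatica*, vol. 28, pp. 1143–1157, 1992.

[17] B. E. Ydstie, "Transient performance and robustness of direct adaptive control," *IEEE Trans. Autom. Control*, vol. 37, pp. 1091–1105, 1992.

## Appendix

The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $\mathcal S$, $\mathbf A^*$ and the chosen decay rates. By compactness, $V$ and $\Delta$ are bounded, and
$$|e(t+1)|\le C\|\psi(t)\|+|\bar w(t)|.\tag{19}$$

Let $Z_\vartheta$ stand for either $\mathcal A_\vartheta$ or $F_\vartheta$, and suppose that its spectral radius is less than $\lambda_1<1$ on $\overline{\mathcal S}$. Define
$$\|x\|_\vartheta^2:=\sum_{k\ge0}\lambda_1^{-2k}\|Z_\vartheta^kx\|^2 .$$
The matrix of this quadratic form is the unique solution of a Lyapunov equation, so it is smooth in $\vartheta$. Therefore
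$$\|x\|\le\|x\|_\vartheta\le C\|x\|,\qquad\|Z_\vartheta x\|_\vartheta\le\lambda_1\|x\|_\vartheta,\qquad\bigl|\|x\|_\vartheta-\|x\|_{\vartheta'}\bigr|\le C\|\vartheta-\vartheta'\|\|x\|.$$
In particular, $\|Z_\vartheta^k\|\le C\lambda_1^k$. If $\psi(t+1)=Z_{\hat\theta(t)}\psi(t)+g(t)$, then $W(t):=\|\psi(t)\|_{\hat\theta(t)}$ satisfies
$$W(t+1)\le\lambda_1W(t)+C\Delta(t)\|\psi(t)\|+C\|g(t)\|.\tag{20}$$
For $Z=F$ the constants may depend on $\theta$. Note from (7) that $\Delta(t)\|\psi(t)\|\le|e(t+1)|$.

We will weight the state by an exponential of the parameter error. This is a form of the logarithmic Lyapunov functions used in, e.g., [1].

**Lemma 1.** *Let $0<\lambda_1<\lambda<1$ and $C_0>0$. Let $W,d,s,Y$ be nonnegative sequences on $t\ge\tau$ with $Y\le C_0$ and $W(t+1)\le C_0(W(t)+d(t))$. Suppose that whenever $W(t)>d(t)$,*
$$\begin{aligned}W(t+1)&\le(\lambda_1+C_0s(t))W(t)+C_0d(t),\\ Y(t+1)&\le Y(t)-\tfrac14s(t)^2+C_0d(t)^2/W(t)^2.\end{aligned}$$
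*Then, with $\gamma$ depending only on $C_0,\lambda_1,\lambda$,*
$$W(t)\le\gamma\lambda^{t-\tau}W(\tau)+\gamma\sum_{j=\tau}^{t-1}\lambda^{t-1-j}d(j),\qquad t\ge\tau.$$

*Proof.* Choose $\lambda_2\in(\lambda_1,\lambda)$, and put $\zeta:=\frac12\ln(\lambda/\lambda_2)$ and $Q:=C_0^2/(\lambda_2^2\zeta)$. Take $N\ge1$ with $\lambda_1+C_0/N\le\lambda_2$ and $QC_0/N^2\le\zeta$. Let $U:=W\exp(QY)$.

If $W(t)>Nd(t)$, then
$$W(t+1)\le\lambda_2W(t)\exp\bigl(C_0s(t)/\lambda_2\bigr)\le\lambda_2W(t)\exp\bigl(\zeta+\tfrac14Qs(t)^2\bigr),$$
so $U(t+1)\le\lambda_2\exp(2\zeta)U(t)=\lambda U(t)$. Otherwise $U(t+1)\le C'd(t)$, where $C':=C_0(N+1)\exp(QC_0)$. In both cases $U(t+1)\le\lambda U(t)+C'd(t)$. Iterate this and use $W\le U\le\exp(QC_0)W$. ∎

### Proof of Proposition 2

With all coefficients evaluated at $\hat\theta(t)$, (9) is equivalent to
$$\mathbf P(1)\bar y(t)+\mathbf L(1)\bar u(t+1)=\sum_{j=1}^{n+1}p_j[\bar y(t)-\bar y(t+1-j)]+\sum_{j=1}^nl_j[\bar u(t+1)-\bar u(t+1-j)].$$
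Each bracket is a sum of entries of $\psi(t+1)-\psi(t)$. Dividing by $\mathbf P(1)$, which is bounded away from zero, defines a Lipschitz $h$ with
$$\bar y(t)=-\kappa_t[u(t+1)-u(t)]+h_t^\top[\psi(t+1)-\psi(t)].$$
Summation by parts gives (13).

Next, (1) can be written as
$$\mathbf B_\theta(1)u(t+1)+w(t)=y(t+1)-\sum_{j=1}^na_jy(t+1-j)+\sum_{j=1}^nb_j[u(t+1)-u(t+1-j)].$$
Since $r=0$, the right side is linear in $\psi(t+1)$. This is (15). ∎

### Proof of Proposition 3

Fix $\lambda_1\in(\underline\lambda,1)$ and take $Z=\mathcal A$. By (12) and (20), $W(t+1)\le\lambda_1W(t)+C|e(t+1)|$. Hence, for some constant $C_0$,
$$W(t+1)^2\le\lambda_1W(t)^2+C_0\eta(t)^2(\mu+W(t)^2).$$
Put $U:=(\mu+W^2)\exp(2C_0V)$ and $x:=(1-\lambda_1)W^2/(\mu+W^2)\in[0,1]$. Then $D\le U\le CD$, and (6) gives
$$U(t+1)\le U(t)\exp\bigl(-x(t)+4C_0\bar w(t)^2/D(t)\bigr).$$

If $\bar w(t)^2\le D(t)$, the exponential is at most $1-x(t)/2+C\bar w(t)^2/D(t)$. Therefore
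$$U(t+1)\le U(t)-\tfrac{1-\lambda_1}2\|\psi(t)\|^2+C\bar w(t)^2 .$$
If $\bar w(t)^2>D(t)$, then by (12) both $U(t+1)$ and $\|\psi(t)\|^2$ are $O(\bar w(t)^2)$, so the same inequality holds after increasing $C$. Sum it from $\tau$ to $T-1$ and use $U(T)\ge\|\psi(T)\|^2$. ∎

### Proof of Theorem 1

*Part i).* By (15), the $t$th term of (14) has modulus at most
$$C\Delta(t)\bigl(\|\psi(t+1)\|+|w(t)|\bigr).\tag{21}$$
By (7) and (19), $\Delta(t)\le C(\|\psi(t)\|+|\bar w(t)|)/\sqrt\mu$. Also, by (15),
$$|G(t)|\le C\bigl(\|\psi(t)\|+|w(t-1)|\bigr)\le\frac C{\sqrt\mu}\bigl(\mu+\|\psi(t)\|^2+w(t-1)^2\bigr).$$
Substituting these estimates in (13) and using (16), we obtain
$$\Bigl|\sum_{t=\tau}^{T-1}\bar y(t)\Bigr|\le\frac C{\sqrt\mu}\Bigl(\mu+\|\psi(\tau)\|^2+\sum_{t=\tau-1}^{T-1}w(t)^2\Bigr).\tag{22}$$
Thus $M_2(\varepsilon)\le C\varepsilon^2/\sqrt\mu$. The Cauchy–Schwarz inequality and (16) also give $\mathfrak m(w)\le\|\psi\|_{\rm rms}\le C\|w\|_{\rm rms}$, so $M_2(\varepsilon)\le C\varepsilon$. The smaller of these two bounds proves Part i).

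*Part ii).* Take $Z=F$, with $\lambda_1<1$ larger than all of its spectral radii. By (6), (7), (12) and (20), Lemma 1 applies with $d=|\bar w|$, $s=\eta$ and $Y=V$. So if $\|w\|_\infty\le\varepsilon$, then $\limsup_t\|\psi(t)\|\le C\varepsilon$, where $C$ may now depend on $\theta$.

By (7) and (19), $\limsup_t\Delta(t)\le C\varepsilon^2/\mu$. Since $G$ is bounded, (13) and (21) give $\mathfrak m(w)\le C\varepsilon^3/\mu$. Combine this with $\mathfrak m(w)\le C\varepsilon$. ∎

### Proof of Theorem 2

That small perturbations can drag an estimator across its parameter set is the idea behind [15]. Here we need a closed-loop version which also controls the time taken and the level of $u$.

Given $\alpha>0$ and $\delta\in(0,1)$, put $\nu:=\alpha^2/(\mu+\alpha^2)$. Call a time $t$ *quiet* if $\|\psi(t)\|\le\delta^2\alpha(1-\nu)$.

**Lemma 2.** *Fix a target $\vartheta_1\in\overline{\mathcal S}$ and a tolerance $\iota>0$. There are constants $C_1\ge1$ and $\delta_0\in(0,1)$, and a constant $C_\delta$ for each $\delta\in(0,\delta_0]$, such that the following holds for all data and all $\alpha>0$. Let $R\ge C_1$ and $|u^\circ|\le R\alpha$, and let $\tau$ be quiet with $|u(\tau)|\le2R\alpha$. Then $w$ can be chosen on an interval $[\tau,T)$, possibly empty, so that:*

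*(a) $T$ is quiet, $|u(T)|\le2R\alpha$ and $|\kappa_T-\kappa(\vartheta_1)|\le\iota$;*

*(b) $T-\tau\le C_\delta\Lambda(\alpha)/\nu$, and $|w|$, $|u|$ and $\|\psi\|$ are at most $C_1R\alpha$ on the interval;*

*(c) $|J(\tau,T)-u^\circ(\kappa_T-\kappa_\tau)|\le C_1\alpha(1+\delta R^2)$.*

We call this a *transfer* to $\vartheta_1$ at level $u^\circ$.

*Proof of Lemma 2.* Here $c$ and $C$ may depend on $\vartheta_1$ and $\iota$, but not on $\delta$, $\alpha$, $R$ or the data. The error $e(t+1)$ equals $w(t)$ plus a quantity fixed by the past. We may therefore prescribe $e$ and recover $w$ from (15).

**Step 1** *(A direction of descent).* Define
$$\omega(\vartheta):=\max_{0\le k\le2n}\bigl|(\vartheta_1-\vartheta)^\top\mathcal A_\vartheta^k\mathbf e_1\bigr|.$$
Freeze the estimate at $\vartheta$, start from $\psi=0$, and apply a unit pulse $e$ at time zero. By (8), $\bar y$ and $\bar u$ have the transforms $\mathbf L_\vartheta/\mathbf A^*$ and $-\mathbf P_\vartheta/\mathbf A^*$. Evaluating the latter at $z=1$ gives
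$$\sum_{j\ge0}K_\vartheta\mathcal A_\vartheta^j\mathbf e_1=-\frac1{\mathbf B_\vartheta(1)}.\tag{23}$$

If $\omega(\vartheta)=0$, the Cayley–Hamilton theorem shows that $\vartheta$ and $\vartheta_1$ make the same predictions along this response. Equating the transforms of their prediction errors gives
$$\overline{\mathbf A}_{\vartheta_1}\mathbf L_\vartheta+\mathbf B_{\vartheta_1}\mathbf P_\vartheta=\mathbf A^*.$$
Uniqueness in (8) then yields $K_\vartheta=K_{\vartheta_1}$, and so $\kappa(\vartheta)=\kappa(\vartheta_1)$. This is the self-tuning property of pole placement, cf. [8]. By compactness, there is an $\omega_0>0$ such that $\omega(\vartheta)\ge\omega_0$ whenever $|\kappa(\vartheta)-\kappa(\vartheta_1)|\ge\iota$.

**Step 2** *(One block).* Let $\tau$ be quiet, put $\vartheta:=\hat\theta(\tau)$, and suppose that $|\kappa(\vartheta)-\kappa(\vartheta_1)|>\iota$. Choose $k\le2n$ and $\varsigma=\pm1$ with $\varsigma(\vartheta_1-\vartheta)^\top\mathcal A_\vartheta^k\mathbf e_1\ge\omega_0$. For a free sign $\sigma=\pm1$, apply
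$$e(\tau+1)=\sigma\alpha,\qquad e(\tau+k+2)=\sigma\varsigma\delta\alpha,$$
and $e=0$ at all other times in $(\tau,\tau+N]$. The length $N\ge2n+2$ is chosen below.

The first pulse moves the estimate to a point $\vartheta'$ with $\|\vartheta'-\vartheta\|\le\alpha\|\psi(\tau)\|/\mu\le\delta^2\nu$. Hence
$$\psi':=\psi(\tau+k+1)=\sigma\alpha\bigl(\mathcal A_\vartheta^k\mathbf e_1+O(\delta^2)\bigr).$$
For small $\delta_0$ it follows that $\sigma\varsigma(\vartheta_1-\vartheta')^\top\psi'\ge\omega_0\alpha/2$, and thus $c\alpha\le\|\psi'\|\le C\alpha$. The increment $g:=\sigma\varsigma\delta\alpha\psi'/(\mu+\|\psi'\|^2)$ caused by the second pulse therefore satisfies
$$\|g\|\le C\delta\nu,\qquad(\vartheta_1-\vartheta')^\top g\ge c\delta\nu .$$
Consequently
$$\|\vartheta'+g-\vartheta_1\|^2\le\|\vartheta-\vartheta_1\|^2-2c\delta\nu+C\delta^2\nu.$$
Projection does not increase the distance to $\vartheta_1$. So for small $\delta_0$ and *either* value of $\sigma$,
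$$\|\hat\theta(\tau+N)-\vartheta_1\|^2\le\|\vartheta-\vartheta_1\|^2-c\delta\nu,\qquad\sum_{t=\tau}^{\tau+N-1}\Delta(t)\le C\delta\nu.\tag{24}$$

Fix $\lambda_1\in(\underline\lambda,1)$. The estimate is constant after the second pulse, so $\|\psi(t)\|\le C\alpha\lambda_1^{t-\tau}$ on the block, with $C\ge1$. Take the least $N\ge2n+2$ with $C\lambda_1^N\le\delta^2(1-\nu)$. If $\mathbf A^*=1$, take $N=4n+3$ instead; then $\mathcal A_\vartheta^{2n+1}=0$ for every $\vartheta$, and $\psi(\tau+N)=0$. In both cases $\tau+N$ is quiet. Since $(1-\nu)^{-1}=1+\alpha^2/\mu$, the length $N$ is at most $\Lambda(\alpha)$ times a constant depending on $\delta$.

Now regard (12) on the block as a system with the fixed matrix $\mathcal A_\vartheta$. Its initial state, the second pulse and the terms $(\mathcal A_{\hat\theta(t)}-\mathcal A_\vartheta)\psi(t)$ have total norm $O(\delta\alpha)$. The terms of (23) with $j\ge N-1$ sum to $O(\delta^2)$. Hence
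$$u(\tau+N)-u(\tau)=\sum_{t=\tau}^{\tau+N-1}K_{\hat\theta(t)}\psi(t)=-\frac{\sigma\alpha}{\mathbf B_\vartheta(1)}+O(\delta\alpha).$$
For small $\delta_0$, the choice of $\sigma$ thus moves $u$ in whichever direction we wish, by an amount in $[c_2\alpha,C_2\alpha]$ for some constants $c_2,C_2>0$. Within the block, $|u(t)-u(\tau)|\le C\alpha$.

**Step 3** *(Joining the blocks).* Apply blocks until $|\kappa_T-\kappa(\vartheta_1)|\le\iota$, always choosing $\sigma$ to move $u$ towards $u^\circ$. By (24), at most $C/(\delta\nu)$ blocks are used.

At the ends of the blocks, $|u-u^\circ|$ starts at no more than $3R\alpha$. It decreases by at least $c_2\alpha$ per block until it is at most $C_2\alpha$, and then it stays at most $C_2\alpha$. If $C_1\ge C_2$, the bound $|u|\le2R\alpha$ is preserved at these times. Together with (15), this proves (a) and (b) for large enough $C_1$ and $C_\delta$.

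The expression in (c) is (14) with $u(t+1)$ replaced by $u(t+1)-u^\circ$. By (24), a block starting with $|u-u^\circ|\le C_2\alpha$ contributes $O(\delta\nu\alpha)$, so these blocks contribute $O(\alpha)$ in total. There are $O(R)$ other blocks, and each contributes $O(\delta R\alpha)$. This proves (c). ∎

*Part i) of Theorem 2.* Let $\vartheta_+$ and $\vartheta_-$ maximize and minimize $\kappa$, and put $\iota:=\frac14[\kappa(\vartheta_+)-\kappa(\vartheta_-)]>0$. Take constants in Lemma 2 which serve for both targets, and set
$$R:=\max\Bigl\{C_1,\frac{2C_1+1}{2\iota}\Bigr\},\qquad\delta:=\min\{\delta_0,R^{-2}\},\qquad\alpha:=\frac{\varepsilon}{C_1R}.$$

Begin with $w=0$. By (16) and (15), $\psi$ and $u$ tend to zero, so we reach a quiet time with $|u|\le2R\alpha$. From then on, alternate transfers to $\vartheta_+$ at level $R\alpha$ with transfers to $\vartheta_-$ at level $-R\alpha$. By (b), $\|w\|_\infty\le\varepsilon$.

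Every transfer after the first changes $\kappa$ by at least $2\iota$, with the same sign as its level. By (c), it contributes
$$J\ge2\iota R\alpha-2C_1\alpha\ge\alpha.\tag{25}$$
Since $G$ is bounded, (13) and (b) give
$$\mathfrak m(w)\ge\frac{\alpha\nu}{C_\delta\Lambda(\alpha)}\ge\frac{c\,\varepsilon^3}{(\mu+\varepsilon^2)\Lambda(\varepsilon)}.$$

*Part ii) of Theorem 2.* Dividing all signals by $\sqrt\mu$, we may assume that $\mu=1$ and $\varepsilon\le1$. Keep $R$ and $\delta$, but take $\alpha=1$. After an initial wait as above, we repeat the following round.

Perform $k+1$ alternating transfers, ending at a time $T$, and then set $w=0$. By (13), (c) and (25), the sum of $\bar y$ over the transfers is at least $k-C$. For as long as $w$ then stays zero, (16) and (22) give
$$\sum_{t=T}^{T'}\|\psi(t)\|^2\le C,\qquad\Bigl|\sum_{t=T}^{T'-1}\bar y(t)\Bigr|\le C.$$
These constants do not depend on $k$ or $T'$. Fix $k$ so that the sum of $\bar y$ over the round is at least one, however long the pause lasts.

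There is now a constant $C_3$ with two properties. First, the transfers in a round last at most $C_3$ steps and have $\sum w^2\le C_3$. Second, by the bound on $\sum\|\psi\|^2$ and (15), every interval $[T+H,T+H+C_3]$ with $H\ge1$ contains a quiet time with $|u|\le2R$. End the round at such a time, with $H:=\lceil C_3/\varepsilon^2\rceil$.

The resulting disturbance is bounded, and
$$\|w\|_{\rm rms}^2\le\frac{C_3}H\le\varepsilon^2,\qquad\mathfrak m(w)\ge\frac1{H+2C_3}\ge c\varepsilon^2 .$$
Undoing the scaling completes the proof. ∎

### Proof of Theorem 3

*Part i).* Here $r$ is arbitrary. Put $v(t):=w(t)-\mathbf A_\theta(1)r$. The plant (1) can be written as $q(t+1)=\chi(t)^\top\theta^*+v(t)$. Thus under (10), for $t\ge t_0$,
$$\chi(t+1)=F_{\hat\theta(t)}\chi(t)+\mathbf e_1v(t),\qquad\psi(t+1)=\chi(t+1)-\chi(t).\tag{26}$$
It follows that $(I-F_{\hat\theta(t)})\chi(t)=\mathbf e_1v(t)-\psi(t+1)$. Since $\overline{\mathbf A}_{\theta^*}(1)=0$, we have $\det(I-F_\vartheta)=\mathbf B_\theta(1)\mathbf P_\vartheta(1)$, which is bounded away from zero on $\mathcal S\times\overline{\mathcal S}$. Hence
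$$\|\chi(t-1)\|+\|\chi(t)\|\le C\bigl(\|\psi(t)\|+|v(t-1)|\bigr),\qquad t>t_0.\tag{27}$$

Differencing (10) gives, for $t>t_0$,
$$\psi(t+1)=\mathcal A_{\hat\theta(t)}\psi(t)+\mathbf e_1e(t+1)+\mathbf e_{n+2}\bigl(K_{\hat\theta(t)}-K_{\hat\theta(t-1)}\bigr)\chi(t-1).$$
Take $Z=\mathcal A$ and $\lambda_1\in(\underline\lambda,\lambda)$. By (20) and (27),
$$W(t+1)\le\lambda_1W(t)+C|e(t+1)|+C\Delta(t-1)\bigl(W(t)+|v(t-1)|\bigr).\tag{28}$$

We apply Lemma 1 from $\tau=t_0+1$, with
$$\begin{aligned}d(t)&:=\sqrt\mu+|\bar w(t)|+|v(t-1)|,\\ s(t)^2&:=\eta(t)^2+\Delta(t-1)^2,\\ Y(t)&:=V(t)+\tfrac14\Delta(t-1)^2.\end{aligned}$$
The sequence $Y$ is bounded, and (19) and (28) give $W(t+1)\le C(W(t)+d(t))$.

Suppose that $W(t)>d(t)$. Then $cW(t)^2\le D(t)\le2W(t)^2$, so $|e(t+1)|\le\sqrt2\,s(t)W(t)$. Hence (28) gives
$$W(t+1)\le(\lambda_1+Cs(t))W(t)+Cd(t).$$
From (6) and $\Delta(t)\le\eta(t)$ we also get
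$$Y(t+1)\le Y(t)-\tfrac14s(t)^2+Cd(t)^2/W(t)^2 .$$
All hypotheses of Lemma 1 are therefore met.

By (26), $W(t_0+1)\le C(\|\phi_0\|+|r|+|w(t_0)|)$. Also $d(t)\le\sqrt\mu+C|r|+|w(t)|+2|w(t-1)|$. So Lemma 1 bounds $\|\psi(t)\|$ by the right side of (17) for $t>t_0$. The entries of $\phi(t)$, and the sum $q(t)=\sum_{j=t_0}^t\bar y(j)$, are linear combinations of $r$ and entries of $\chi(t)$ and $\chi(t-1)$. Thus (27) yields (17) after increasing $\gamma$. The case $t=t_0$ is immediate.

*Part ii).* If $w$ is constant, then $\bar w(t)=0$ for $t>t_0$. By (6), $\eta$ is square summable, so $\Delta(t)\to0$. Part i) shows that $\psi$ is bounded, so $e(t)\to0$ as well. Then (28) reads $W(t+1)\le\lambda_1W(t)+o(1)$. Hence $\psi(t)\to0$ and $y(t)\to r$. ∎

### Proof of Proposition 4

By scaling, take $\mu=1$. Theorem 2(i) covers $\varepsilon$ bounded away from zero, so it suffices to treat small $\varepsilon$. Let $\alpha<1$ be a sufficiently small fixed multiple of $\varepsilon$. Every disturbance value used below is $O(\alpha)$, so $\|w\|_\infty\le\varepsilon$.

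**Step 1** *(Returning to rest).* Say that the loop is *at rest* if $\psi=0$ and $u=0$. Suppose that $\|\psi\|+|u|=O(\alpha)$. Three steps with $e=0$ give $\psi=0$. By (23), the single pulse $e=\hat bu$, followed by three more steps with $e=0$, then brings the loop to rest. This reset leaves $\hat b$ unchanged, and all signals during it are $O(\alpha)$. An initial wait with $w=0$, followed by a reset, brings the loop to rest from any initial condition.

**Step 2** *(Mistuning).* From rest, apply Lemma 2 with target $\hat b=1/100$, $\iota=1/50$, $u^\circ=0$, $R=C_1$ and $\delta=\delta_0$, and then reset. After $O(\alpha^{-2})$ steps the loop is at rest at a time $\tau$, with $\hat b(\tau)\le1/50$. By (13) and (c), the sum of $y$ over this step is $O(\alpha)$.

**Step 3** *(The burst).* Apply $w(\tau)=X_0$ and then $w=0$. By (18), $y(\tau+2k)=0$ for all $k\ge0$. Put $X_k:=y(\tau+2k+1)$ and $\hat b_k:=\hat b(\tau+2k+1)$. Then (18) gives
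$$X_1=-X_0/\hat b_0,\qquad X_{k+1}=(1-1/\hat b_k)X_k\quad(k\ge1),$$
$$1-\hat b_{k+1}=(1-\hat b_k)\,\rho_k\,\frac{1+X_k^2}{1+X_k^2+X_{k+1}^2},\tag{29}$$
where $\rho_0=1$ and $\rho_k=(1+X_k^2)/(1+2X_k^2)$ for $k\ge1$. In particular,
$$0\le\hat b_{k+1}-\hat b_k\le X_k^2+X_{k+1}^2.$$

Each $X_k$ is a continuous odd function of $X_0$. Let $m:=\lceil\log_{20}(1/\alpha)\rceil$. By the intermediate value theorem we can choose $X_0$ so that $\max_{k\le m}|X_k|=1/10$.

We claim that $|X_{k+1}|\ge20|X_k|$ for all $k\le m$. If this holds for all smaller indices, then
$$\hat b_k\le\frac1{50}+2\sum_{j\le k}X_j^2\le\frac1{50}+\frac2{100}\cdot\frac{400}{399}<\frac1{21},$$
which gives the claim for $k$. Using also $\hat b_m\ge1/100$, we conclude that
$$|X_0|\le\alpha,\qquad|X_m|=\tfrac1{10},\qquad\sum_{k\le m}|X_k|<\tfrac19,\qquad2\le|X_{m+1}|\le10 .$$

By (29), $1-\hat b_k\le1.01/5.01<1/4$ for $k\ge m+1$, so $|X_{k+1}|\le|X_k|/3$ for these $k$. Choose the sign of $X_0$ so that $X_{m+1}>0$. For every $m'\ge m+1$,
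$$\sum_{k\le m'}X_k\ge\tfrac12X_{m+1}-\tfrac19\ge\tfrac89 .$$
Within $O(\ln(1/\alpha))$ steps the burst has passed and $\|\psi\|+|u|\le\alpha$. We then reset.

**Step 4** *(Repeating the cycle).* Repeat Steps 2 and 3 indefinitely. For small $\alpha$, each cycle lasts $O(\alpha^{-2})$ steps and adds at least $8/9-C\alpha\ge1/2$ to the sum of $y$. Hence $\mathfrak m(w)\ge c\varepsilon^2$, and undoing the scaling completes the proof. ∎
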